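# How to Invert Matrix Leverage Scores into a Nearly Optimal Barrier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of steps of an interior point method is governed by the parameter $\nu$ of its barrier. For polytopes in $\mathbb R^d$, Lee and Sidford gave a polynomial-time barrier with $\nu$ nearly linear in $d$. For a spectrahedron
$$K=\{x\in\mathbb R^d:\ x_1A_1+\dots+x_dA_d-B\succ0\}$$
defined by $n\times n$ matrices with $n\ge d$, the best deterministic polynomial-time barrier we know of dates from 1994 and has $\nu=O(\sqrt{nd})$. We construct one with $\nu=O(d\log^2(2n/d))$, which is optimal up to the logarithmic factor. The barrier is the regularized optimal value of an inverse problem for matrix-valued leverage scores. We compute its gradient and Hessian, prove that the Hessian is positive definite and Lipschitz in its own norm, and solve the inverse problem by Newton's method. As a result, path following for semidefinite programs needs only $\widetilde O(\sqrt d\log(1/\epsilon))$ linear systems.

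## 1 Introduction

Leverage scores measure the importance of each row of a matrix. Li, Song, Wang, Yin and Yu [LSW+24] proposed to run them backwards. They regard the scores of the slack-scaled matrix $\mathrm{diag}(Ax-b)^{-1}A$ as a smooth map and write its inversion as a minimization problem, which they study through the Hessian of a regularized loss. We study a related inverse problem for a matrix of slacks, and use it on a problem from convex optimization that they do not consider.

**Definition 1.1 (Barrier problem for spectrahedra).** Let $A_1,\dots,A_d,B$ be real symmetric $n\times n$ matrices, with $A_1,\dots,A_d$ linearly independent. Let $S(x):=\sum_jx_jA_j-B$, and suppose that $K:=\{x:S(x)\succ0\}$ is nonempty.

A smooth function $F$ on an open convex set is *self-concordant* if its Hessian is positive definite, it tends to $+\infty$ at the boundary, and $|F'''|\le2(F'')^{3/2}$ along every line. It is a *$\nu$-barrier* if also $(F')^2\le\nu F''$ along every line.

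The problem is to find a $\nu$-barrier for $K$, with $\nu=d\cdot\mathrm{polylog}(n)$, that can be evaluated in deterministic polynomial time.

A $\nu$-barrier lets one minimize a linear function in about $\sqrt\nu\log(1/\epsilon)$ Newton steps. A cube already requires $\nu\ge d$, and the universal barrier attains $O(d)$, but it is defined by a volume [NN94]. The barrier $-\log\det S(x)$ has $\nu=n$. This settles the case $n<d$, so **we assume $n\ge d$ throughout**.

Vaidya and Atkinson [VA93] reached $O(\sqrt{nd})$ for polytopes, and their bound was extended to spectrahedra [NN94, Ans00]. Lee and Sidford [LS19] later reached $O(d\log^5n)$ for polytopes. To our knowledge, the corresponding step for spectrahedra has remained open.

**Challenge and Contribution.** The analysis for polytopes assigns a weight to each constraint and differentiates the weights entry by entry. For a spectrahedron the weight is a matrix. It does not commute with the change of the slack, and its eigenvectors move with $x$.

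We show that, to third order, moving $x$ and re-solving the inverse problem act together as one two-sided scaling of a fixed matrix. Three elementary trace inequalities then control all the derivatives.

**Our Result.**

**Theorem 1.2 (Main result, informal version of Theorem G.1).** *Every spectrahedron in Definition 1.1 has an explicit $O(d\log^2(2n/d))$-barrier. Its value, gradient and Hessian can be computed deterministically to accuracy $\epsilon$ with $\mathrm{poly}(n)\cdot\log\log(1/\epsilon)$ arithmetic operations.*

**Theorem 1.3 (Informal version of Theorem G.2).** *From a good initialization point, a linear function can be minimized over a bounded spectrahedron to accuracy $\epsilon$ by solving $\widetilde O(\sqrt d\log(1/\epsilon))$ linear systems of polynomial size.*

The bound in Theorem 1.3 replaces the $\widetilde O((nd)^{1/4}\log(1/\epsilon))$ steps given by [NN94, Ans00]. For polytopes, the parameter in Theorem 1.2 is smaller than the one proved in [LS19]. The simplest form of the construction also works without a matrix representation.

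**Theorem 1.4 (Informal version of Theorem G.3).** *A $d$-dimensional slice of a hyperbolicity cone of degree $n$ has an $O(\sqrt{nd})$-barrier given by a closed formula.*

**Notations.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\otimes$ for the Kronecker product, and $\oplus$ for the block diagonal sum. When $x$ and $h$ are fixed, $f',f'',f'''$ are the derivatives of $f(x+th)$ at $t=0$. For a self-concordant $f$, the local norm is $\|h\|_x:=(h^\top\nabla^2f(x)h)^{1/2}$, its dual is $\|\cdot\|_x^*$, and the Newton decrement is $\lambda_f(x):=\|\nabla f(x)\|_x^*$. We count exact operations on real numbers, including square roots and logarithms. $\widetilde O$ hides powers of $\log n$.

**Roadmap.** Section 2 reviews earlier work and Section 3 outlines the proof. Section 4 defines the barrier. Section 5 gives its derivatives and Section 6 bounds them. Section 7 treats Newton's method, and Section 8 concludes. All proofs are in the appendix.

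## 2 Related Work

**Leverage Scores and Their Inversion.** From [LSW+24] we take the inverse-problem terminology and the order of presentation. We do not use any theorem of that paper. Weights whose leverage scores equal a power of the weights are Lewis weights [Lew78], and algorithms for them appear in [CP15, FLPS22, GSZ26, Pad26]. Their analogue for subspaces of Schatten classes is known in Banach space theory [TJ80, NPS20]. For a fixed $x$, our inverse problem asks for this noncommutative Lewis position. Our contribution concerns its dependence on $x$.

**Barriers.** The universal barrier [NN94] and the entropic barrier [BE19] have parameter $O(d)$, but they are defined by $d$-dimensional integrals. The unweighted matrix leverage score occurs in Anstreicher's analysis of the volumetric barrier [Ans00]. Our regularizer is the one from [VA93]. For diagonal matrices, our unregularized function is the Lewis weight barrier of [LS19], up to normalization. For hyperbolicity cones, the standard barrier has parameter equal to the degree [Gül97].

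**Second-Order Methods.** The combined volumetric and logarithmic barrier is used for fast semidefinite programming in [HJS+22]. Convexity along exponential scalings, together with third-derivative bounds in the spectral norm, is a familiar tool in operator scaling [AGL+18]. Lemma 5.1 is an estimate of this kind for Schatten norms.

## 3 Technique Overview

We look for a weight matrix $W$ whose matrix leverage score at $x$ equals $W^{k/(k-1)}$, where $k\approx\log_2(n/d)$. This inverse problem is solved by minimizing a convex loss $\Psi(x,M)$ over $d\times d$ matrices $M\succ0$. The barrier is built from the minimum value.

**Gradient and Hessian Computation.** The calculus in [LSW+24] rests on the fact that moving $x$ rescales the rows of the slack-scaled matrix. For a matrix of slacks, it rescales on both sides. Moving $M$ along an exponential curve is also a scaling, and the two scalings commute. Replacing the true minimizer by its tangent exponential curve changes the loss by only $O(t^4)$. So we never need a second derivative of the solution.

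**Showing the Hessian Is Positive Definite.** The Hessian is a sum of three nonnegative terms. Together they bound the speed of the minimizer. After regularization they also bound the relative change of the slack matrix in the spectral norm.

**Showing the Hessian Is Lipschitz.** The third derivative contains about $k^2$ traces, each with three perturbation factors. In each trace we apply the spectral norm to the factor opposite the highest power. What remains are terms of the Hessian, and the total loss is a factor $O(k)$. Multiplying the function by $O(k^2)$ makes it self-concordant.

**The Use of Newton's Method.** The loss is itself self-concordant in $M$ after scaling. Newton's method therefore inverts the scores, and the solution at one iterate is a good start for the next.

## 4 Problem Formulation

Fix
$$\rho:=d/n,\qquad k:=\max\{2,\lceil\log_2(n/d)\rceil\},\qquad\text{so that }\rho^{-1/k}\le2 .$$

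**Definition 4.1 (Matrix leverage score).** For $x\in K$, let $A_j(x):=S(x)^{-1/2}A_jS(x)^{-1/2}$. For $M\in\mathbb S^d$ and $W\in\mathbb S^n$, define
$$\Sigma(x,M):=\sum_{i,j}M_{ij}A_i(x)A_j(x)\in\mathbb S^n,\qquad G(x,W):=\big(\mathrm{tr}(WA_i(x)A_j(x))\big)_{i,j}\in\mathbb S^d .$$
If $W\succeq0$ and $G(x,W)$ is invertible, the *matrix leverage score* is
$$\sigma(x,W):=W^{1/2}\,\Sigma(x,G(x,W)^{-1})\,W^{1/2}.$$

The maps $\Sigma(x,\cdot)$ and $G(x,\cdot)$ are adjoint, and both preserve positive semidefiniteness. For diagonal data and $W=I$, the matrix $\sigma(x,W)$ is the diagonal matrix of scores studied in [LSW+24].

**Definition 4.2 (Inverse problem).** Given $x\in K$, find $W$ with $\sigma(x,W)=W^{k/(k-1)}$. The associated loss is
$$\Psi(x,M):=-\log\det M+\frac1k\mathrm{tr}\,\Sigma(x,M)^k,\qquad M\succ0 .$$

**Lemma 4.3.** *The function $4k^2\Psi(x,\cdot)$ is self-concordant, and the Hessian of $\Psi(x,\cdot)$ dominates that of $-\log\det$. There is a unique minimizer $M(x)$, and it is smooth in $x$. With $\Sigma:=\Sigma(x,M(x))$ and $W:=\Sigma^{k-1}$,*
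$$G(x,W)=M(x)^{-1},\qquad\sigma(x,W)=\Sigma^k,\qquad\mathrm{tr}\,\Sigma^k=d .$$
*In particular, $W$ solves the inverse problem.*

**Definition 4.4 (Regularized value and barrier).** Define
$$L_{\rm inv}(x):=\Psi(x,M(x)),\qquad L_{\rm reg}(x):=-\rho\log\det S(x),$$
$$L:=L_{\rm inv}+L_{\rm reg},\qquad F:=(64k)^2L .$$

**Normal coordinates.** By similarity,
$$\mathrm{tr}\,\Sigma(x,M)^k=\mathrm{tr}\Big(\sum_{i,j}M_{ij}S(x)^{-1}A_iS(x)^{-1}A_j\Big)^k. \tag{1}$$
Hence a common congruence of $A_1,\dots,A_d,B$ changes $\Psi$ and $L$ only by additive constants. The same holds for an invertible substitution $x=Jy$, $M=JNJ^\top$. At any one point $x$ we may therefore assume $S(x)=I_n$ and $M(x)=I_d$. We call these *normal coordinates* at $x$. In them, Lemma 4.3 reads
$$\Sigma=\sum_iA_i^2,\qquad W=\Sigma^{k-1},\qquad\mathrm{tr}(WA_iA_j)=\delta_{ij}. \tag{2}$$

## 5 Gradient and Hessian

### 5.1 Derivatives of a Two-Sided Scaling

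Fix a symmetric matrix $X$. For symmetric $E$ of the same size, let
$$\Theta(E):=\frac1{2k}\mathrm{tr}\,(e^{E/2}Xe^{E/2})^{2k}.$$
Let $\Theta_1,\Theta_2,\Theta_3$ be its first three derivatives at $E=0$, viewed as symmetric multilinear forms.

**Lemma 5.1.** *For symmetric $P$, let $V:=\frac12(PX+XP)$ and $\pi(P):=\mathrm{tr}(X^{2k}P^2)$. Then:*

- **Part 1.** $\Theta_1[P]=\mathrm{tr}(X^{2k}P)$.
- **Part 2.** $\Theta_2[P,P]=2\sum_{j=0}^{k-1}\|X^jVX^{k-1-j}\|_F^2\le2k\,\pi(P)$.
- **Part 3.** $|\Theta_3[P,P,P]|\le k\|P\|\,\big(6\,\Theta_2[P,P]+4\,\pi(P)\big)$.

### 5.2 Derivatives of the Optimal Value

Fix $x\in K$, take normal coordinates at $x$, and fix $h\in\mathbb R^d$. From now on, let
$$H:=\sum_jh_jA_j,\qquad Z:=\frac{\mathrm d}{\mathrm dt}M(x+th)\Big|_{t=0},\qquad Y:=[A_1\ \cdots\ A_d]\in\mathbb R^{n\times dn},$$
$$X:=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad\widehat H:=H\oplus(I_d\otimes H),\qquad\widehat Z:=0_n\oplus(Z\otimes I_n),\qquad P:=\widehat Z-\widehat H .$$

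**Lemma 5.2.** *We have*
$$L_{\rm inv}'=-\mathrm{tr}(X^{2k}\widehat H),\qquad L_{\rm inv}''=T_1+T_2+T_3,$$
$$L_{\rm inv}'''=\Theta_3[P,P,P]+3\,\Theta_2[P,\widehat H^2]-2\,\mathrm{tr}(X^{2k}\widehat H^3),$$
*where*
$$T_1:=\mathrm{tr}(\Sigma^kH^2),\qquad T_2:=\sum_i\|W^{1/2}A_iH\|_F^2,\qquad T_3:=\Theta_2[P,P]$$
*are nonnegative. Moreover, $\pi(\widehat H)=T_1+T_2$ and $\pi(\widehat Z)=\|Z\|_F^2$.*

## 6 Properties of the Hessian

Write $\Omega:=L''=T_1+T_2+T_3+\rho\|H\|_F^2$.

### 6.1 The Hessian Is Positive Definite

**Lemma 6.1.** *In normal coordinates:*

- **Part 1.** $\|H\|^2\le\|h\|_2^2\le2\Omega$.
- **Part 2.** $\|Z\|_F^2\le3\Omega$.
- **Part 3.** $(L')^2\le3d\,\Omega$.

### 6.2 The Hessian Is Lipschitz

**Lemma 6.2.** $|L'''|\le128k\,\Omega^{3/2}$.

## 7 The Analysis of Newton's Method

Call $\widetilde M$ a *$\delta$-solution at $x$* if $\|M(x)^{-1/2}\widetilde MM(x)^{-1/2}-I\|_F\le\delta$. Call $(\widetilde F,\widetilde g,\widetilde{\mathcal H})$ an *$\epsilon$-evaluation at $x$* if
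$$|\widetilde F-F(x)|\le\epsilon,\qquad\|\widetilde g-\nabla F(x)\|_x^*\le\epsilon,\qquad(1-\epsilon)\nabla^2F(x)\preceq\widetilde{\mathcal H}\preceq(1+\epsilon)\nabla^2F(x).$$
Here $\delta,\epsilon\in(0,0.1)$, and local norms on $K$ refer to $F$.

By (1), the first and second derivatives of $\Psi$ can be computed with $\mathrm{poly}(n)$ operations. A Newton step in $M$ then solves one linear system with $d(d+1)/2$ unknowns.

**Lemma 7.1 (Inversion).** *A $\delta$-solution at any $x\in K$ can be found in $O(k\sqrt d\log(2n)+\log\log(1/\delta))$ Newton steps.*

**Lemma 7.2 (Evaluation).** *For a sufficiently large absolute constant $C_0$, a $\delta$-solution with $\delta\le\epsilon/(C_0d^3k^9)$ yields an $\epsilon$-evaluation in $\mathrm{poly}(n)$ operations.*

**Lemma 7.3 (Warm start).** *Let $\|h\|_x\le1$ and $\delta\le1/(C_0d^3k^9)$. From a $\delta$-solution at $x$, one at $x+h$ can be found in $O(k+\log\log(1/\delta))$ Newton steps.*

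## 8 Conclusion

Inverting matrix leverage scores gives every spectrahedron a polynomial-time barrier whose parameter is nearly linear in the dimension. Our bounds concern the parameter and the number of linear systems. We do not claim a better total running time for semidefinite programming, and we do not analyze bit complexity. We leave open whether the factor $\log^2(2n/d)$ can be removed, and whether Theorem 1.2 extends to all hyperbolicity cones.

## Appendix

**Roadmap.** Appendix A collects the tools. Appendix B treats the inverse problem, and Appendix C computes the derivatives. Appendices D and E prove the two properties of the Hessian. Appendix F covers computation. Appendix G states and proves the main theorems.

## A Preliminary

**Fact A.1.** *Let $X,P,V$ be arbitrary symmetric matrices of the same size. Let $r\ge1$ and $a,b,c\ge0$ be integers.*

- **Part 1.** *If $a,b\le r$, then*
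$$|\mathrm{tr}(X^aPX^bVX^{2r-a-b}V)|\le\|P\|\,\|X^aVX^{r-a}\|_F\,\|X^bVX^{r-b}\|_F .$$
- **Part 2.** *If $a\le r$, then $\|X^aPX^{r-a}\|_F^2\le\mathrm{tr}(X^{2r}P^2)$.*
- **Part 3.** *If $a+b+c=2r$, then $|\mathrm{tr}(X^aPX^bPX^cP)|\le\|P\|\,\mathrm{tr}(X^{2r}P^2)$.*

*Proof.* **Part 1.** The trace equals $\mathrm{tr}\big(P\cdot X^bVX^{r-b}\cdot(X^aVX^{r-a})^\top\big)$. Apply Cauchy–Schwarz.

**Part 2.** Take $X=\mathrm{diag}(\xi)$. By the weighted AM–GM inequality and the symmetry of $P$,
$$\sum_{i,j}\xi_i^{2a}\xi_j^{2r-2a}P_{ij}^2\le\sum_{i,j}\Big(\frac ar\xi_i^{2r}+\frac{r-a}r\xi_j^{2r}\Big)P_{ij}^2=\mathrm{tr}(X^{2r}P^2).$$

**Part 3.** Rotate the trace so that $c$ is the largest exponent. Then $a,b\le r$, and Parts 1 and 2 apply. ∎

**Fact A.2 ([Nes04, Sections 4.1 and 4.2]).** *Let $f$ be self-concordant and $\lambda=\lambda_f(y)$.*

- **Part 1.** *If $r:=\|z-y\|_y<1$, then $z$ is in the domain and $(1-r)^2\nabla^2f(y)\preceq\nabla^2f(z)\preceq(1-r)^{-2}\nabla^2f(y)$. By integration, $\lambda_f(z)\le\lambda/(1-r)+r/(1-r)^2$.*
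- **Part 2.** *If $\lambda<1$, then $f$ has a minimizer $y^*$ with $\|y-y^*\|_y\le\lambda/(1-\lambda)$. After a full Newton step, the decrement is at most $(\lambda/(1-\lambda))^2$.*
- **Part 3.** *A Newton step damped by the factor $1/(1+\lambda)$ decreases $f$ by at least $\lambda-\log(1+\lambda)$.*
- **Part 4.** *Let $f=\eta\langle c,\cdot\rangle+F$, where $\eta>0$ and $F$ is a $\nu$-barrier for a bounded set $K$. If $\lambda\le0.1$, then $\langle c,y\rangle\le\inf_K\langle c,\cdot\rangle+2\nu/\eta$.*

## B The Inverse Problem

*Proof of Lemma 4.3.* The changes of coordinates after (1) let us work at a point with $S(x)=I$ and $M=I$. Fix a direction $U\in\mathbb S^d$. Put $Y=[A_1\ \cdots\ A_d]$, $R=(Y^\top Y)^{1/2}$ and $C=U\otimes I_n$. Since $\Sigma(x,I+tU)=Y(I+tC)Y^\top$,
$$N(t):=\frac1k\mathrm{tr}\,\Sigma(x,I+tU)^k=\frac1k\mathrm{tr}\,(R^2+tRCR)^k .$$
Let $u_j:=\|R^jCR^{k-j}\|_F$. Differentiating gives
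$$N''(0)=\sum_{j=1}^{k-1}u_j^2,\qquad N'''(0)=2\sum_{\substack{a,b,c\ge1\\a+b+c=k}}\mathrm{tr}(R^{2a}CR^{2b}CR^{2c}C).$$

Rotate each trace so that $c$ is largest. Each resulting triple arises at most three times, and it satisfies $2a,2b\le k-1$. Part 1 of Fact A.1 with $r=k$ gives
$$|N'''(0)|\le6\|U\|\Big(\sum_{1\le a\le(k-1)/2}u_{2a}\Big)^2\le3k\|U\|N''(0).$$

Along this line, $\Psi''=\|U\|_F^2+N''(0)$, which proves the claim on the Hessian. Also
$$|\Psi'''|\le2\|U\|\|U\|_F^2+3k\|U\|N''(0)\le3k(\Psi'')^{3/2}.$$
Since $\Psi\ge-\log\det M$, it blows up at the boundary. So $4k^2\Psi(x,\cdot)$ is self-concordant.

Let $G_0:=G(x,I)$, which is positive definite by linear independence. The power mean inequality gives
$$\mathrm{tr}(MG_0)=\mathrm{tr}\,\Sigma(x,M)\le n^{1-1/k}\big(\mathrm{tr}\,\Sigma(x,M)^k\big)^{1/k}. \tag{3}$$
Hence $\Psi(x,\cdot)$ has compact sublevel sets and a unique minimizer. The minimizer is smooth in $x$ by the implicit function theorem.

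Finally,
$$\nabla_M\Psi=G(x,\Sigma(x,M)^{k-1})-M^{-1}. \tag{4}$$
So $G(x,W)=M(x)^{-1}$, and therefore $\sigma(x,W)=W^{1/2}\Sigma W^{1/2}=\Sigma^k$. By adjointness, $\mathrm{tr}\,\Sigma^k=\mathrm{tr}(M(x)G(x,W))=d$. ∎

## C Gradient and Hessian

### C.1 Proof of Lemma 5.1

Let $X_s=e^{sP/2}Xe^{sP/2}$, $V_s=\frac12(PX_s+X_sP)$ and $g(s)=\Theta(sP)$. Then $\dot X_s=V_s$ and $\dot V_s=\frac14(P^2X_s+2PX_sP+X_sP^2)$. The identities below hold for every $s$, and we drop the subscript.

**Proof of Part 1.** We have $\dot g=\mathrm{tr}(X^{2k-1}V)=\mathrm{tr}(X^{2k}P)$.

**Proof of Part 2.** Differentiate $X^{2k}=(X^2)^k$ to get
$$\ddot g=\sum_{j=0}^{k-1}\mathrm{tr}\big(X^{2j}(XV+VX)X^{2(k-1-j)}P\big)=2\sum_{j=0}^{k-1}\mathrm{tr}\big(X^{2j}VX^{2(k-1-j)}V\big). \tag{5}$$
This equals $2\sum_jv_j^2$, where $v_j:=\|X^jVX^{k-1-j}\|_F$. By the triangle inequality and Part 2 of Fact A.1 with $r=k$, each $v_j^2$ is at most $\pi(P)$.

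**Proof of Part 3.** Differentiate (5) and use the symmetry $j\leftrightarrow k-1-j$. The third derivative of $g$ is $4B_1+4B_2$, where
$$B_1=\sum_{\substack{a,b,c\ge0,\ c\text{ even}\\a+b+c=2k-3}}\mathrm{tr}(X^aVX^bVX^cV),\qquad B_2=\sum_{j=0}^{k-1}\mathrm{tr}\big(X^{2j}\dot VX^{2(k-1-j)}V\big).$$

To bound $B_1$, take absolute values and drop the parity condition. Rotate each trace so that $c$ is largest. Each resulting triple arises at most three times. Since $2a,2b\le2k-3$, we have $a,b\le k-2$.

Now substitute $V=\frac12(XP+PX)$ for the factor between $X^a$ and $X^b$. Part 1 of Fact A.1 with $r=k-1$ gives
$$|\mathrm{tr}(X^aVX^bVX^cV)|\le\tfrac12\|P\|(v_{a+1}v_b+v_av_{b+1}).$$
Summing over $a$ and $b$,
$$|B_1|\le3\|P\|\Big(\sum_{j=0}^{k-1}v_j\Big)^2\le3k\|P\|\sum_jv_j^2=\tfrac32k\|P\|\,\ddot g .$$

In $B_2$, expand both $V$ and $\dot V$. Each of the $k$ summands becomes a convex combination of traces $\mathrm{tr}(X^aPX^bPX^cP)$ with $a+b+c=2k$. Part 3 of Fact A.1 gives $|B_2|\le k\|P\|\pi(P)$. Adding the two bounds at $s=0$ finishes the proof. ∎

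### C.2 Proof of Lemma 5.2

Let $f(t):=\Psi(x+th,e^{tZ})$. We have $e^{tZ}-M(x+th)=O(t^2)$, and $M(x+th)$ is a critical point of $\Psi(x+th,\cdot)$. Taylor's theorem gives
$$f(t)-L_{\rm inv}(x+th)=O(t^4).$$
So the two functions have the same first three derivatives at $0$.

Put $S_t=I+tH$. Then $\Sigma(x+th,e^{tZ})=Y_tY_t^\top$, where $Y_t=S_t^{-1/2}Y(e^{tZ/2}\otimes S_t^{-1/2})$. The matrices $\widehat Z$ and $\widehat H$ commute, so
$$\begin{pmatrix}0&Y_t\\Y_t^\top&0\end{pmatrix}=e^{E(t)/2}Xe^{E(t)/2},\qquad E(t):=t\widehat Z-\log(I+t\widehat H).$$
The $2k$-th power of the left side has trace $2\,\mathrm{tr}(Y_tY_t^\top)^k$. Therefore
$$\Psi(x+th,e^{tZ})=-t\,\mathrm{tr}Z+\Theta(E(t)). \tag{6}$$
This identity holds for every symmetric $Z$.

The first three derivatives of $E$ at $0$ are $P$, $\widehat H^2$ and $-2\widehat H^3$. The chain rule gives
$$f'=-\mathrm{tr}Z+\Theta_1[P],\qquad f''=\Theta_2[P,P]+\Theta_1[\widehat H^2],$$
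$$f'''=\Theta_3[P,P,P]+3\,\Theta_2[P,\widehat H^2]-2\,\Theta_1[\widehat H^3].$$

Next, $X^{2k}=\Sigma^k\oplus Y^\top WY$. This gives $\Theta_1[\widehat H^2]=\pi(\widehat H)=T_1+T_2$. By (2), every $U\in\mathbb S^d$ satisfies
$$\mathrm{tr}\big(Y^\top WY(U\otimes I_n)\big)=\sum_{i,j}U_{ij}\mathrm{tr}(WA_iA_j)=\mathrm{tr}\,U. \tag{7}$$
Taking $U=Z$ gives $\Theta_1[\widehat Z]=\mathrm{tr}Z$, and hence the formula for $L_{\rm inv}'$. Taking $U=Z^2$ gives $\pi(\widehat Z)=\|Z\|_F^2$. ∎

## D The Hessian Is Positive Definite

We prove Lemma 6.1.

**Proof of Part 1.** By (2), $\|h\|_2^2=\mathrm{tr}(WH^2)$. For the first inequality, assume $\|h\|_2=1$. Then $H^2=Y(hh^\top\otimes I_n)Y^\top\preceq\Sigma$. Let $z$ be a unit eigenvector of $H^2$ with eigenvalue $\|H\|^2$. By Jensen's inequality,
$$1=\mathrm{tr}(WH^2)\ge\|H\|^2\,z^\top\Sigma^{k-1}z\ge\|H\|^2(z^\top\Sigma z)^{k-1}\ge\|H\|^{2k}.$$
So $\|H\|\le\|h\|_2$.

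For $s\ge0$ we have $\rho^{1/k}s^{k-1}\le s^k+\rho$. Hence $W\preceq2(\Sigma^k+\rho I)$, and
$$\|h\|_2^2=\mathrm{tr}(WH^2)\le2(T_1+\rho\|H\|_F^2)\le2\Omega .$$

**Proof of Part 2.** The matrix $2V=PX+XP$ has zero diagonal blocks, and its upper right block is
$$\Delta:=Y(Z\otimes I_n)-HY-Y(I_d\otimes H).$$
Keep only the terms $j=0$ and $j=k-1$ in Part 2 of Lemma 5.1. They are distinct because $k\ge2$. This gives
$$T_3\ge4\|X^{k-1}V\|_F^2=\mathrm{tr}\big(X^{2k-2}(2V)^2\big)\ge\mathrm{tr}(W\Delta\Delta^\top)=\|W^{1/2}\Delta\|_F^2 .$$

The three pieces of $W^{1/2}\Delta$ satisfy
$$\|W^{1/2}Y(Z\otimes I_n)\|_F^2=\|Z\|_F^2,\qquad\|W^{1/2}Y(I_d\otimes H)\|_F^2=T_2,$$
$$\|W^{1/2}HY\|_F^2=\mathrm{tr}(\Sigma^{k-1}H\Sigma H)\le T_1 .$$
The first identity is (7), and the second is the definition of $T_2$. The inequality is Part 2 of Fact A.1, applied to $\Sigma^{1/2}$ and $H$ with $r=k$. By the triangle inequality,
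$$\|Z\|_F\le\sqrt{T_1}+\sqrt{T_2}+\sqrt{T_3}\le\sqrt{3\Omega}.$$

**Proof of Part 3.** We have $\mathrm{tr}X^{2k}=2d$ and $L_{\rm reg}'=-\rho\,\mathrm{tr}H$. By Cauchy–Schwarz,
$$|L'|\le\sqrt{2d\,(T_1+T_2)}+\sqrt{d\cdot\rho\|H\|_F^2}\le\sqrt{3d\,\Omega}.\qquad∎$$

## E The Hessian Is Lipschitz

*Proof of Lemma 6.2.* Since $\pi(\cdot)^{1/2}$ is a seminorm, Lemmas 5.2 and 6.1 give
$$\|P\|\le\|Z\|+\|H\|\le(\sqrt3+\sqrt2)\sqrt\Omega,\qquad\pi(P)\le\big(\|Z\|_F+\sqrt{T_1+T_2}\big)^2\le8\Omega .$$
We bound the terms of $L'''$ in turn.

First, by Part 3 of Lemma 5.1,
$$|\Theta_3[P,P,P]|\le k(\sqrt3+\sqrt2)(6+32)\,\Omega^{3/2}\le120k\,\Omega^{3/2}.$$

Second, Part 2 of Lemma 5.1 shows that $\Theta_2$ is positive semidefinite and that
$$\Theta_2[\widehat H^2,\widehat H^2]\le2k\,\mathrm{tr}(X^{2k}\widehat H^4)\le2k\|H\|^2(T_1+T_2).$$
By Cauchy–Schwarz and $\sqrt{T_3(T_1+T_2)}\le\Omega/2$,
$$3\,|\Theta_2[P,\widehat H^2]|\le3\sqrt{2k}\,\|H\|\sqrt{T_3(T_1+T_2)}\le3\sqrt k\,\Omega^{3/2}.$$

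Third, $L_{\rm reg}'''=-2\rho\,\mathrm{tr}H^3$, so
$$2\,|\mathrm{tr}(X^{2k}\widehat H^3)|+|L_{\rm reg}'''|\le2\|H\|\,(T_1+T_2+\rho\|H\|_F^2)\le3\,\Omega^{3/2}.$$

The sum of the three bounds is at most $128k\,\Omega^{3/2}$. ∎

## F Computation

### F.1 Proof of Lemma 7.1

Let $G_0=G(x,I)$. For $\mu\ge0$, define
$$f_\mu(M):=4k^2\big(\Psi(x,M)+\mu\,\mathrm{tr}(MG_0)\big).$$
By Lemma 4.3, $f_\mu$ is self-concordant, and every $C\in\mathbb S^d$ satisfies
$$\|4k^2C\|_M^*\le2k\|M^{1/2}CM^{1/2}\|_F. \tag{8}$$
We decrease $\mu$ to $0$ while keeping $\lambda_{f_\mu}(M)\le0.1$.

*Start.* Take $\mu=10d$ and $M=(\mu G_0)^{-1}$, so that $\mathrm{tr}\,\Sigma(x,M)=0.1$. By (4), the gradient is $4k^2C$ with $C=G(x,\Sigma(x,M)^{k-1})\succeq0$. Also $\mathrm{tr}(MC)=\mathrm{tr}\,\Sigma(x,M)^k\le10^{-k}$. By (8), the decrement is at most $2k\cdot10^{-k}\le0.1$.

*Step.* The minimizer $M_\mu$ of $f_\mu$ satisfies
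$$M_\mu^{-1}=G(x,\Sigma(x,M_\mu)^{k-1})+\mu G_0 .$$
Hence $\mu G_0\preceq M_\mu^{-1}$ and $\mathrm{tr}\,\Sigma(x,M_\mu)^k\le d$. By (3), $\mathrm{tr}(M_\mu G_0)\le n$. The invariant and Part 2 of Fact A.2 give $M\preceq2M_\mu$. Therefore
$$\|M^{1/2}(\mu G_0)M^{1/2}\|_F\le2\min\{\sqrt d,\ \mu n\}.$$

If $\mu\le1/(40kn)$, set $\mu$ to $0$. Otherwise multiply it by $1-1/(40k\sqrt d)$. By (8), the decrement rises to at most $0.2$, and one Newton step restores the invariant.

*End.* We reach $\mu=0$ after $O(k\sqrt d\log(2n))$ steps. From there the decrement converges quadratically. A point with decrement $\lambda\le0.1$ is an $O(\lambda)$-solution, again by Part 2 of Fact A.2. ∎

### F.2 Proof of Lemma 7.2

Use normal coordinates at $x$. By (1),
$$\Psi(x+h,I+U)=-\log\det(I+U)+\frac1k\mathrm{tr}\Big((I+H)^{-1}Y\big((I+U)\otimes(I+H)^{-1}\big)Y^\top\Big)^k .$$
Let $(h,U)$ be complex, with Euclidean norm at most $1/(4k)$. Part 1 of Lemma 6.1, applied to the real and imaginary parts of $h$, gives $\|H\|\le1/(2k)$. So the expression is holomorphic on this ball.

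By Hölder's inequality for Schatten norms and $\mathrm{tr}(YY^\top)^k=d$, the trace has modulus at most
$$d\Big(1+\frac1{4k}\Big)^k\Big(1-\frac1{2k}\Big)^{-2k}=O(d).$$
The logarithm is also $O(d)$. Cauchy's estimates give
$$\|\nabla^j\Psi\|=O(dk^j)\quad(j\le3)\qquad\text{on the ball of radius }1/(8k)\text{ around }(x,I). \tag{9}$$

At $(x,M(x))$, with subscripts denoting partial derivatives,
$$L_{\rm inv}=\Psi,\qquad\nabla L_{\rm inv}=\Psi_x,\qquad\nabla^2L_{\rm inv}=\Psi_{xx}-\Psi_{xM}\Psi_{MM}^{-1}\Psi_{Mx}.$$
The algorithm evaluates these expressions at $(x,\widetilde M)$ instead, and it evaluates $L_{\rm reg}$ and its derivatives exactly. The expressions transform covariantly, so we may measure their errors in normal coordinates.

There $\Psi_{MM}\succeq I/2$ at both points, by Lemma 4.3. By (9), all three errors are $O(d^3k^7\delta)$. Since $\nabla^2L\succeq I/2$ by Lemma 6.1, we obtain an $O(d^3k^9\delta)$-evaluation of $F$. ∎

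### F.3 Proof of Lemma 7.3

Use normal coordinates at $x$. Here $\Omega\le(64k)^{-2}$, so $\|H\|\le\|h\|_2\le\sqrt2/(64k)$.

Let $f(t)=\Psi(x+th,I)$ for $t\in[0,1]$, and use (6) with $Z=0$. Put
$$\widehat H_t=\widehat H(I+t\widehat H)^{-1},\qquad X_t=e^{E(t)/2}Xe^{E(t)/2},\qquad Q(t)=\mathrm{tr}(X_t^{2k}\widehat H_t^2).$$
Then $\dot E=-\widehat H_t$, $\ddot E=\widehat H_t^2$ and $\|\widehat H_t\|\le1/(32k)$. The matrices $E(t)$ commute, so Lemma 5.1 applies with $X_t$ in place of $X$. It gives $\ddot f(t)\le(2k+1)Q(t)$.

To differentiate $Q$, use $\dot X_t=-\frac12(\widehat H_tX_t+X_t\widehat H_t)$ and $\frac{\mathrm d}{\mathrm dt}\widehat H_t^2=-2\widehat H_t^3$. Part 3 of Fact A.1 yields
$$|\dot Q|\le(2k+2)\|\widehat H_t\|\,Q\le Q .$$
Thus $Q(t)\le3Q(0)\le3\Omega$.

Since $L_{\rm inv}$ is convex, $f(0)+\dot f(0)=L_{\rm inv}(x)+L_{\rm inv}'\le L_{\rm inv}(x+h)$. Therefore
$$\Psi(x+h,I)-L_{\rm inv}(x+h)\le\tfrac32(2k+1)\,\Omega\le1/k .$$
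By (9), replacing $I$ by the given $\delta$-solution adds $O(dk\delta)=O(1/k)$.

So the initial gap for $4k^2\Psi(x+h,\cdot)$ is $O(k)$. By Part 3 of Fact A.2, $O(k)$ damped steps bring the decrement below $0.1$. Quadratic convergence finishes the proof. ∎

## G Main Theorems

**Theorem G.1 (Formal version of Theorem 1.2).** *Let $K$ be as in Definition 1.1, with $n\ge d$, and let $k=\max\{2,\lceil\log_2(n/d)\rceil\}$. Then*
$$F(x)=(64k)^2\Big(\min_{M\succ0}\Big\{\frac1k\mathrm{tr}\,\Sigma(x,M)^k-\log\det M\Big\}-\frac dn\log\det S(x)\Big)$$
*is a $\nu$-barrier for $K$ with $\nu=3(64k)^2d$. An $\epsilon$-evaluation at any $x\in K$ can be computed deterministically with $O(k\sqrt d\log(2n)+\log\log(1/\epsilon))$ Newton steps, each taking $\mathrm{poly}(n)$ operations.*

*Proof.* $F$ is smooth by Lemma 4.3, and its Hessian is positive definite by Lemma 6.1. By Lemma 5.2, $L_{\rm inv}$ is convex, so it lies above an affine function. Since $L_{\rm reg}$ tends to $+\infty$ at the boundary, so does $F$.

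Lemma 6.2 gives
$$|F'''|\le2(64k)^3\,\Omega^{3/2}=2(F'')^{3/2}.$$
Part 3 of Lemma 6.1 gives $(F')^2\le3(64k)^2d\,F''$. The computational claim follows from Lemmas 7.1 and 7.2. ∎

Call $(x_0,\eta_0)$, with $\eta_0>0$, a *good initialization point* for $c\in\mathbb R^d$ if $\|\eta_0c+\nabla F(x_0)\|_{x_0}^*\le0.1$. This is the usual starting condition for path following [Nes04].

**Theorem G.2 (Formal version of Theorem 1.3).** *Let $K$ be bounded, and let $(x_0,\eta_0)$ be a good initialization point for $c$. A deterministic algorithm finds $x\in K$ with $\langle c,x\rangle\le\inf_K\langle c,\cdot\rangle+\epsilon$ in*
$$T=O\Big(\sqrt d\,\log\frac{2n}d\cdot\log\Big(2+\frac\nu{\eta_0\epsilon}\Big)\Big)$$
*iterations. In total it solves $O(T\log(2n))$ linear systems, each with a coefficient matrix of order $O(d^2)$ that is formed in $\mathrm{poly}(n)$ operations.*

*Proof.* Let $\epsilon_0$ be a small absolute constant. Repeat the following steps until $\eta\ge2\nu/\epsilon$.

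1. Multiply $\eta$ by $1+1/(10\sqrt\nu)$.
2. Compute an $\epsilon_0$-evaluation at $x$.
3. Replace $x$ by $x-\widetilde{\mathcal H}^{-1}(\eta c+\widetilde g)$.

**Proof of correctness.** We show that the decrement of $\eta\langle c,\cdot\rangle+F$ is at most $0.1$ after each iteration. Since $\|\nabla F\|_x^*\le\sqrt\nu$, Step 1 raises it to at most $0.21$. An exact Newton step would lead to a point $y$ with decrement at most $(0.21/0.79)^2<0.071$.

The computed point differs from $y$ by $O(\epsilon_0)$ in $\|\cdot\|_x$, and hence by at most $0.01$ in $\|\cdot\|_y$. By Part 1 of Fact A.2, its decrement is below $0.1$. Part 4 of Fact A.2 gives the final accuracy.

**Proof of the cost.** Step 1 gives the bound on $T$. The first evaluation uses Lemma 7.1. Every step has local length less than $1$, so each later evaluation takes $O(\log(2n))$ Newton steps by Lemmas 7.2 and 7.3. ∎

For the last theorem, let $p$ be a real homogeneous polynomial of degree $n$, with $p(e)>0$. It is *hyperbolic* with respect to $e$ if $t\mapsto p(te-y)$ has only real roots for every real $y$. Its open cone $\mathcal C$ consists of those $y$ for which all the roots are positive. We use two published facts.

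- The cone $\mathcal C$ is convex, and $p$ is hyperbolic with respect to each of its points [Går59].
- If a ternary form $q$ of degree $n$ is hyperbolic with respect to $(1,0,0)$ and $q(1,0,0)=1$, then $q(s,t,r)=\det(sI+tH+rU)$ for some $H,U\in\mathbb S^n$ [HV07, LPR05].

For $k=1$, the minimum of $\Psi(x,\cdot)$ is, up to a constant, the log-determinant of the Hessian of $-\log\det S(x)$. This expression makes sense for any $p$.

**Theorem G.3 (Formal version of Theorem 1.4).** *Let $K=\{x\in\mathbb R^d:Ax-b\in\mathcal C\}$ be nonempty, with $d\le n$. Let $F_0(x)=-\log p(Ax-b)$, and assume that $\nabla^2F_0\succ0$ on $K$. Then*
$$31^2\sqrt{n/d}\,\Big(\log\det\nabla^2F_0(x)+\frac dnF_0(x)\Big)$$
*is a $(3\cdot31^2\sqrt{nd})$-barrier for $K$.*

*Proof.* Fix $x$ and $h\ne0$, and choose coordinates with $\nabla^2F_0(x)=I$. Let $G_1,G_2,G_3$ be the first three derivatives of $\nabla^2F_0(x+th)$ at $t=0$.

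For $u\in\mathbb R^d$, apply the second fact to the form $p(s(Ax-b)+tAh+rAu)/p(Ax-b)$. We may take $H=\mathrm{diag}(\xi)$, where the multiset of the $\xi_i$ does not depend on $u$. Then
$$u^\top\nabla^2F_0(x+th)\,u=\sum_{i,j}\frac{U_{ij}^2}{(1+t\xi_i)(1+t\xi_j)}.$$
The first three derivatives of the $(i,j)$ kernel at $0$ are
$$-(\xi_i+\xi_j),\qquad2(\xi_i^2+\xi_i\xi_j+\xi_j^2),\qquad-6(\xi_i+\xi_j)(\xi_i^2+\xi_j^2).$$

Put $\theta=\max_i|\xi_i|$. For a unit vector $u$, the weights $U_{ij}^2$ sum to $1$. Comparing the kernels and using Cauchy–Schwarz,
$$\|G_1\|\le2\theta,\qquad(u^\top G_1u)^2\le\tfrac23u^\top G_2u,\qquad|u^\top G_3u|\le12\theta\,u^\top G_2u .$$
In particular, $G_2\succeq0$. Summing the middle inequality over an eigenbasis of $G_1$ gives $\mathrm{tr}\,G_1^2\le\frac23\mathrm{tr}\,G_2$.

Hence $\phi:=\log\det\nabla^2F_0$ satisfies
$$\phi''=\mathrm{tr}\,G_2-\mathrm{tr}\,G_1^2\ge\tfrac13\mathrm{tr}\,G_2,\qquad(\phi')^2\le d\,\mathrm{tr}\,G_1^2\le2d\,\phi'',$$
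$$|\phi'''|=|\mathrm{tr}\,G_3-3\,\mathrm{tr}(G_1G_2)+2\,\mathrm{tr}\,G_1^3|\le\big(12+6+\tfrac83\big)\theta\,\mathrm{tr}\,G_2\le62\,\theta\,\phi''.$$

Also $F_0(x+th)=F_0(x)-\sum_i\log(1+t\xi_i)$. Thus
$$\mathrm{tr}\,G_2\ge\frac{h^\top G_2h}{\|h\|_2^2}=\frac{6\sum_i\xi_i^4}{\sum_i\xi_i^2}.$$
For $\psi:=\phi+\rho F_0$, the AM–GM inequality now gives
$$\psi''\ge\frac{2\theta^4}{\sum_i\xi_i^2}+\rho\sum_i\xi_i^2\ge\sqrt\rho\,\theta^2 .$$

Since $|F_0'''|\le2\theta F_0''$ and $(F_0')^2\le nF_0''$, we conclude that
$$|\psi'''|\le62\,\rho^{-1/4}(\psi'')^{3/2},\qquad(\psi')^2\le3d\,\psi''.$$
The function $\phi$ is convex and $F_0$ blows up at the boundary, so $\psi$ blows up too. Multiplying by $31^2\rho^{-1/2}$ proves the theorem. ∎
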